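# Lightning Must Not Strike Twice: A Dichotomy for Robust MDPs with Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon Markov decision processes in which Nature fixes in advance a set of states whose parameters deviate, and a coupling rule specifies which sets are allowed. We determine which rules are tractable. For every class of rules closed under two natural operations, the optimal worst-case cost either has a fully polynomial approximation scheme or is NP-hard to approximate within a polynomial factor. Unless P = NP, the first case occurs exactly when each rule is uncoupled or has only a bounded number of states that can deviate together with another state. We also show that if deviations are observable and at most $D$ occur, a linear program gives a $2^D$-approximation, and that exponential dependence on $D$ is unavoidable.

## 1. Introduction

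A robust Markov decision process (MDP) evaluates a strategy under the worst parameters in an uncertainty set. If this set is a product over states, dynamic programming solves the problem (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013), but the solution guards against all states failing at once.

To reduce this conservativeness, Mannor et al. (2012) proposed the "Lightning Does not Strike Twice" (LDST) model, in which at most $D$ deviations occur. They solved its adaptive version by state augmentation, later generalized in Mannor et al. (2016). For the non-adaptive version, where the parameters are fixed and unknown, they proved NP-hardness with $D$ part of the input, and tractability when only rewards are uncertain. They concluded by asking which kinds of coupled uncertainty are tractable.

Later work gives partial answers. Factor models admit dynamic programming (Goyal & Grand-Clément, 2023), and Grand-Clément et al. (2024) characterized the uncertainty sets that do. Their characterization leaves room for other efficient algorithms. For general sets, policy-gradient guarantees carry an error that grows with the non-rectangularity of the set (Li et al., 2023), and the exact discounted problem is undecidable (Suilen & Pérez, 2026). The closest work is Wu et al. (2024), who showed that optimal *deterministic Markovian* LDST strategies are inapproximable already for $D=2$. For the related robust flow problem, exact optimization is easy with one failing arc (Aneja et al., 2001) and NP-hard with two (Matuschke, 2025).

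In this paper we answer the question of Mannor et al. for non-adaptive couplings that restrict which states may deviate together. Strategies may be randomized and history-dependent. A single deviation, arbitrarily large and unobserved, can be handled to any accuracy in polynomial time. Up to a bounded number of exceptional states, *no other coupling can*. In particular, the problem is hard when two states may deviate, and also when all states but one may deviate.

The polynomial-factor hardness relies on deviations being hidden. When they are observable, we obtain an approximation ratio that depends only on $D$. To our knowledge, these are the first multiplicative guarantees for non-adaptive LDST with uncertain transitions.

In Section 2 we define the model. In Section 3 we state the dichotomy, give the approximation scheme, and reduce the remaining cases to six families of couplings. In Section 4 we prove that these families are hard. Section 5 treats observable deviations, and Section 6 concludes.

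## 2. Preliminaries

The states are partitioned into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_T$, and transitions lead from one stage to the next. This is also the setting of Wu et al. (2024). Appendix B shows that if states can be revisited, even one deviation is hard.

An action $a$ at state $s$ has a cost $c(s,a)\ge0$ and transition probabilities $p(\cdot|s,a)$. The uncertainty set $\mathcal U_s$ is the convex hull of an explicit list of rational *options* $(p_s,c_s)$. One of them is the nominal option $(p^0_s,c^0_s)$. We use costs so that ratios are meaningful. Rewards in $[0,1]$ correspond to $c=1-r$, and a ratio $1+\varepsilon$ then gives additive error at most $\varepsilon T$.

**Definition 1.** A *coupling* on a finite set $V$ is a family $\mathcal F$ of subsets of $V$ that contains all singletons and is closed under taking subsets. Its members are called *admissible*. It is *uncoupled* if $V\in\mathcal F$. An element is *paired* if it lies in an admissible set of size two.

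An instance identifies $V$ with a set of states and lists the maximal admissible sets. We write $N$ for its bit length. Let $\mathcal U_{\mathcal F}$ consist of those $(p,c)\in\prod_s\mathcal U_s$ whose set of non-nominal states is admissible. LDST is the case $\mathcal F=\{Z:|Z|\le D\}$, which we call *budget $D$*.

A strategy $\pi\in\Pi^{HR}$ sees past states and actions and may randomize. Writing $X$ for the expected total cost, the problem is

$$\mathrm{OPT}=\min_{\pi\in\Pi^{HR}}\ \max_{(p,c)\in\mathcal U_{\mathcal F}}X(\pi,p,c).\tag{1}$$

A *scenario* $z$ consists of an admissible set and a non-nominal option at each of its states. No state is visited twice, so $X$ is affine in the parameters of each state. Hence the maximum in (1) is attained at a scenario.

For a history $h$ ending at $s_h$, let $P^z(h)$ be the product of its transition probabilities under $z$. Let $\pi(h,a)$ be the product of the probabilities that $\pi$ assigns to the actions of $h$ and then to $a$. Then

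$$X(\pi,z)=\sum_{h,a}\pi(h,a)\,P^z(h)\,c^z(s_h,a).\tag{2}$$

By Kuhn's theorem, an initial lottery over strategies is equivalent to a strategy in $\Pi^{HR}$.

Two operations simplify a coupling. The *restriction* to $V'\subseteq V$ keeps the admissible subsets of $V'$, so the other states become certain. The *contraction* of an admissible set $K$ is $\{Z\subseteq V\setminus K:Z\cup K\in\mathcal F\}$, on the elements that occur in it. It describes what Nature can still do after committing to $K$.

A class of couplings is *closed* if it is closed under restriction, contraction and renaming. Examples are budgets of size at most $D$, weighted budgets, separate budgets for groups of states, and independent sets of conflict graphs.

## 3. Tractable Couplings

The following is our main result.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that the following holds for instances whose coupling lies in a closed class $\mathcal C$.*

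*(i) Suppose that for some $k$, every member of $\mathcal C$ is uncoupled or has at most $k$ paired elements. Then a strategy with worst-case cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in $N$ and $1/\varepsilon$.*

*(ii) Otherwise, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $N^{\kappa}$. It is also NP-hard to approximate it within additive error $N^{-1/\kappa}$, even if every trajectory has total cost $0$ or $1$.*

The lower bounds also apply to computing strategies (Section 4.1).

**Corollary 1.** *Non-adaptive LDST has a fully polynomial approximation scheme for $D=1$. It is NP-hard to approximate within a polynomial factor for every fixed $D\ge2$, and for $D=|V|-1$.*

### 3.1. Single-Deviation Case

The uncoupled case of (i) is standard. Define, backward in time,

$$v(s)=\min_{x}\max_{(p_s,c_s)\in\mathcal U_s}\sum_a x(a)\Big[c(s,a)+\sum_{s'}p(s'|s,a)v(s')\Big],$$

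where $x$ ranges over action distributions. Nature's minimax solutions lie in the sets $\mathcal U_s$ and together form one realization, so $v(s_1)=\mathrm{OPT}$. Each step is a linear program. Rounding its value up to relative precision $\varepsilon/2T$ keeps bit lengths polynomial.

Now suppose that the set $K$ of paired states has size at most $k$. Call a scenario *solitary* if it changes exactly one state, lying outside $K$. Every other scenario changes only states of $K$. Thus the number $M$ of scenarios is polynomial in $N$.

A posterior over these scenarios has high dimension. However, all solitary scenarios whose deviation lies in the past predict the same future, so only their total weight matters.

**Lemma 1.** *Let $\lambda$ be a rational distribution on scenarios and $0<\varepsilon\le1$. In time polynomial in $N$, $1/\varepsilon$ and the bit length of $\lambda$, one can compute a deterministic finite-memory strategy $\pi$ with $\sum_z\lambda_zX(\pi,z)\le(1+\varepsilon)\mathrm{OPT}$, together with all the numbers $X(\pi,z)$.*

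*Proof.* Consider a history $h$ ending at stage $t$. Let $\sigma(h)$ list its transitions out of states of $K$. There are at most $(N+1)^k$ relevant lists. Factor $P^z(h)=w_z(\sigma(h))\,\alpha_z(h)$, where $w_z$ is the product over the listed transitions. The index $0$ denotes the nominal scenario.

Let $Q_t$ be the set of solitary scenarios that change a state at a stage before $t$. Put

$$\alpha(h)=\alpha_0(h),\qquad\beta(h)=\sum_{z\in Q_t}\lambda_z\alpha_z(h).$$

For $z\notin Q_t$ we have $\alpha_z(h)=\alpha(h)$. By (2), the coefficient of $\pi(h,a)$ in $\sum_z\lambda_zX(\pi,z)$ is therefore

$$\beta\,w_0(\sigma)\,c^0(s_h,a)+\alpha\sum_{z\notin Q_t}\lambda_z\,w_z(\sigma)\,c^z(s_h,a).\tag{3}$$

For a transition $(s,a,s')$ at stage $t$, put $\theta_z=p^z(s'|s,a)$ if $s\notin K$, and $\theta_z=1$ otherwise. Starting from $(\alpha,\beta)=(1,0)$, the updates are

$$\alpha'=\theta_0\alpha,\qquad\beta'=\theta_0\beta+\alpha\sum_{z\in Q_{t+1}\setminus Q_t}\lambda_z\theta_z.\tag{4}$$

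After each update, round both numbers up to $\lceil\log_2(4T/\varepsilon)\rceil$ significant binary digits. All coefficients in (3) and (4) are nonnegative. Hence for every strategy, the rounded objective lies between the true objective and $(1+\varepsilon/2T)^T\le1+\varepsilon$ times it.

Nonzero values of $\alpha$ and $\beta$ have polynomially bounded binary exponents, so there are polynomially many rounded tuples $(s,\sigma,\alpha,\beta)$. Backward induction on these tuples minimizes the rounded objective: the value of a tuple is the minimum, over actions, of (3) plus the sum of the values of its successors.

The minimum of the true objective is at most OPT, which gives the bound. A second backward induction evaluates each $X(\pi,z)$. $\square$

We combine these responses by the multiplicative-weights method of Garg & Könemann (2007). Assume $M\ge2$ and $\varepsilon\le1/3$.

**Algorithm 1** Approximation scheme for boundedly many paired states

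1. Set $y_z=1$ and $\ell_z=0$ for every scenario $z$.
2. For $i=1,2,\dots$, while $\max_z\ell_z<\varepsilon^{-2}\lceil\ln M\rceil$:
   - Apply Lemma 1 with $\lambda\propto y$ to obtain $\pi_i$. If its worst-case cost is zero, return it.
   - Set $\delta_i=1/\max_zX(\pi_i,z)$.
   - For each $z$, add $\delta_iX(\pi_i,z)$ to $\ell_z$ and multiply $y_z$ by $1+\varepsilon\delta_iX(\pi_i,z)$.
3. Return the lottery that selects $\pi_i$ with probability proportional to $\delta_i$.

*Proof of Theorem 1(i).* Each round adds $1$ to some $\ell_z$, so there are $O(M\varepsilon^{-2}\log M)$ rounds. The costs of deterministic strategies have a common denominator of polynomial bit length. Hence all numbers keep polynomial length.

Let $\Lambda=\max_z\ell_z$ at termination. Since $(1+\varepsilon)^x\le1+\varepsilon x$ on $[0,1]$, Lemma 1 gives

$$(1+\varepsilon)^\Lambda\le\sum_zy_z\le M\exp\Big(\varepsilon(1+\varepsilon)\,\mathrm{OPT}\sum_i\delta_i\Big).$$

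Take logarithms, and use $\ln M\le\varepsilon^2\Lambda$ and $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$. The worst-case cost of the lottery is then

$$\frac{\Lambda}{\sum_i\delta_i}\le\frac{1+\varepsilon}{1-3\varepsilon/2}\,\mathrm{OPT}.$$

Rescaling $\varepsilon$ completes the proof. $\square$

### 3.2. Unavoidable Couplings

Consider the following six families of couplings.

1. *Budget two:* all sets of size at most two.
2. *Matching:* the maximal admissible sets are disjoint pairs.
3. *Star:* the maximal admissible sets are the pairs containing a given element.
4. *All but one:* all proper subsets of $V$.
5. *Exclusive pair:* all sets that do not contain both of two given elements $b,f$.
6. *Exclusive element:* $\{b\}$ and all subsets of $V\setminus\{b\}$.

**Lemma 2.** *A closed class that violates the hypothesis of Theorem 1(i) contains one of these six families.*

We use Ramsey's theorem: if the subsets of size at most $r$ of a sufficiently large set are two-colored, there is a subset of any prescribed size within which the color depends only on cardinality.

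*Proof.* Within each family, smaller members arise from larger ones by restriction or contraction. So it suffices to find arbitrarily large members of the six families in the class.

If minimal inadmissible sets have unbounded size, restricting to them gives family 4. Assume that their size is at most $r$ throughout the class. A set is then admissible whenever all its subsets of size at most $r$ are.

Take a member with $V\notin\mathcal F$ and sufficiently many paired elements, and consider its graph of admissible pairs. If some vertex has large degree, Ramsey's theorem applied to its neighbors gives a large induced star or a large clique. Otherwise a greedy choice gives a large induced matching. Stars and matchings have no triangles, so restricting to them gives family 3 or 2.

In the case of a clique, Ramsey's theorem gives a large subset $Q$ that either is admissible or carries a budget $D$ with $2\le D<r$. In the latter case, restricting to $Q$ and contracting $D-2$ elements gives family 1.

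If $Q$ is admissible, extend it to a maximal admissible set $A$ and choose $b\notin A$. Let $I\subseteq A\cup\{b\}$ be a minimal inadmissible set. It contains $b$ and some $f\in A$. After contracting $I\setminus\{b,f\}$, the sets $\{b\}$ and $(A\setminus I)\cup\{f\}$ are admissible, while $\{b,f\}$ is not.

Color $Y\subseteq A\setminus I$ by whether $Y\cup\{b\}$ is admissible, and pass to a large homogeneous subset $A'$. If $A'\cup\{b\}$ is admissible, the restriction to $A'\cup\{b,f\}$ is in family 5. Otherwise there is $j<r$ such that, for $Y\subseteq A'$, the set $Y\cup\{b\}$ is admissible exactly when $|Y|\le j$. Restricting to $A'\cup\{b\}$ and contracting $j$ elements of $A'$ gives family 6. $\square$

## 4. Computational Complexity

We now prove polynomial-factor hardness for the six families. The additive statement is deferred to Appendix A. Together with Lemma 2, this proves Theorem 1(ii).

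We first explain the idea. Trajectories that share an uncertain state merge there, so the MDP forgets where they came from. We store the forgotten information in the *likelihood ratio between two scenarios*. The process begins by showing the decision maker a number $\omega$, and later asks for it repeatedly. A report that is too large is expensive in one scenario, and a report that is too small is expensive in the other. The MDP can therefore trust the reports, although its state does not record $\omega$.

### 4.1. Weighted Networks

We describe instances as acyclic networks with arbitrary nonnegative weights in place of probabilities, with $X$ defined by (2). Unspecified weights are $1$ and unspecified costs are $0$.

To obtain an MDP, define $\varphi(s)$ backward as the maximum of $1$ and of

$$\text{cost}+\sum_{s'}\text{weight}(s')\,\varphi(s')$$

over all options and actions at $s$. The MDP moves to $s'$ with probability $\text{weight}(s')\varphi(s')/\varphi(s)$. With probability $\text{cost}/\varphi(s)$ it pays $1$ and stops. Otherwise it stops without paying. Dummy states align the stages. This polynomial-time transformation divides every $X(\pi,z)$ by $\varphi(s_1)$.

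A *gate* is a single-action state whose outgoing weight is $0$ nominally and $1$ when it deviates. Placing $D-2$ gates at the start reduces budget two to budget $D$. Corollary 1 therefore follows from Theorem 1(i) and the hardness of families 1 and 4.

Each reduction shows that it is NP-hard to distinguish $\mathrm{OPT}\le u$ from $\mathrm{OPT}\ge u'$. To transfer this to strategies, add an initial action that stops at the certain cost $\sqrt{uu'}$. A strategy with ratio below $(1+\sqrt{u'/u})/2$ takes this action with probability below $1/2$ in the first case, and above $1/2$ in the second. For additive error below $(u'-u)/4$, use the cost $(u+u')/2$.

### 4.2. Large Admissible Sets

**Lemma 3.** *Families 4, 5 and 6 are NP-hard to approximate within $N^{\Omega(1)}$.*

*Proof.* Let $G$ have vertices $1,\dots,n$, edges $e_1,\dots,e_J$ and independence number $\iota$. It is NP-hard to distinguish $\iota\le n^{1/4}$ from $\iota\ge n^{3/4}$ (Zuckerman, 2007).

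Take the coupling on $V=\{b,a_1,\dots,a_J,f\}$. In all three families $V\setminus\{b\}$ is admissible, and there is a minimal inadmissible set $I$ containing $b$ and $f$. It is $V$ in family 4 and $\{b,f\}$ otherwise.

Put $L=n^{J+1}$. The network goes from $b$ to a node $\omega\in\{1,\dots,n\}$, and then through the common states $a_1,\dots,a_J,f$.

- The arc from $b$ to $\omega$ has nominal weight $L^{-2J\omega}$ and deviated weight $L^{2\omega}$.
- An action at $a_j$ is a report $x\in\{1,\dots,n\}$. There is one option for each endpoint $v$ of $e_j$. Its cost is $L^{-2jx-1}$. Its outgoing weight is $L^{2x}/n$ if $x=v$, and $L^{2x}$ otherwise.
- If $a_j\notin I$, one of these two options is nominal. If $a_j\in I$, the nominal option is a third one, with zero cost and zero weight.
- The cost at $f$ is $0$ nominally and $1$ when it deviates.

*Upper bound.* Always report $\omega$. For each $\omega$ and $j$, the weighted cost at $a_j$ is at most

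$$L^{2\omega}L^{2(j-1)\omega}L^{-2j\omega-1}=1/L.$$

These costs total at most $nJ/L\le1$.

A positive cost at $f$ requires all of $I\setminus\{b\}$ to deviate, so $b$ is nominal. Then $\omega$ contributes $1$ if no option selects it, and at most $1/n$ otherwise. The unselected vertices form an independent set. Hence $\mathrm{OPT}\le\iota+2$.

*Lower bound.* Fix a maximum independent set $S$. In scenario $z$, the state $b$ is nominal, $f$ deviates, and each $a_j$ selects an endpoint outside $S$. In scenario $z'$, exactly the states of $I\setminus\{f\}$ deviate.

Given $\omega$, a strategy induces a distribution of reports $x_1,\dots,x_J$ that does not depend on the scenario. Let $\omega\in S$. There are three cases.

- If all reports equal $\omega$, the weighted cost at $f$ under $z$ is $1$.
- If some report is below $\omega$, take the first one, say $x_j$. Its weighted cost under $z'$ is at least $n^{-J}L^{2j-1}\ge1$.
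- Otherwise $\sum_jx_j\ge J\omega+1$, and the weighted cost at $f$ under $z$ is at least $n^{-J}L^2\ge1$.

Thus $X(\pi,z)+X(\pi,z')\ge\iota$ for every $\pi$, so $\mathrm{OPT}\ge\iota/2$. Since $N$ is polynomial in $n$, the lemma follows. $\square$

### 4.3. Two Deviations

Here there are only polynomially many scenarios, so the hardness must come from the decision maker's problem. The difficulty is that Nature may combine two unrelated states. We use pairwise independent labels (Carter & Wegman, 1979) to make such combinations much cheaper than related ones.

**Lemma 4.** *Families 1, 2 and 3 are NP-hard to approximate within $N^{\Omega(1)}$.*

*Proof.* Deciding whether a 4-regular graph $G$ is 3-colorable is NP-complete (Dailey, 1980). Let $G$ have $n$ vertices, and hence $2n$ edges. Choose a prime $m\in[n^4,2n^4]$ and put $L=10nm^2$.

A *token* is a pair (vertex, color). Number the tokens $t=1,\dots,3n$. For $\omega\in\Omega=\{1,\dots,m^2\}$, write $\omega-1=m\omega_1+\omega_2$ in base $m$ and define

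$$h_t(\omega)=\omega_1+t\omega_2\bmod m.$$

One equation $h_t(\omega)=y$ has $m$ solutions. Two such equations with different tokens have exactly one.

A *post* with token $t$ consists of $m$ uncertain states, called its *copies* and labeled $y=0,\dots,m-1$. To pass the post, the decision maker picks a copy $y$, and there makes a report $x\in\Omega$ with $h_t(x)=y$.

The network proceeds as follows.

1. The state $b$ leads to a node $\omega\in\Omega$, with nominal weight $L^{-2\omega}$ and deviated weight $L^{2\omega}/m$. All these nodes have the same successor.
2. For each vertex $v$, the decision maker chooses a color $i$ and passes a post with token $(v,i)$.
3. Chance draws an edge $vv'$ and a color $i$ uniformly. The decision maker passes $3n-2$ posts private to this draw, one for every token except $(v,i)$ and $(v',i)$.
4. At a common final state $f$, the decision maker names a token $t$ and makes a report $x\in\Omega$.

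At a copy, the continuing weight is $1$ nominally and $L^{4x}$ when the copy deviates.

Every report $x$ also opens two exits, each ending in a cost of $1$. Their weights do not depend on the option. The first has weight $L^{-2x-1}$ and passes a gate $g_1$. The second has weight $L^{2x-1}$ and passes gates $g_2,g_3$. The three gates are shared by all reports.

Finally, Nature can activate a *check* $(t,y)$. It charges $L^{-2x}$ if the action at $f$ is $(t,x)$ with $h_t(x)=y$. Checks are implemented as follows.

- In families 1 and 2, each copy $u$, with token $t$ and label $y$, has a partner state $u^*$. Every action $(t,x)$ at $f$ with $h_t(x)=y$ has an arc of weight $L^{-2x}$ to $u^*$. The cost at $u^*$ is $0$ nominally and $1$ when it deviates. The pairs of the matching are $\{u,u^*\}$, $\{b,g_1\}$ and $\{g_2,g_3\}$.
- In family 3, the center is $f$, with one non-nominal option per check. The gates $g_1,g_3$ are omitted. The leaves are $b$, $g_2$ and the copies.

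A *run* is a path from $\omega$ through the action at $f$. Its distribution given $\omega$ depends only on the strategy. The cost $X(\pi,z)$ is the sum over $\omega$ of the expected weighted cost of the run and its exits. Each run has $4n-1$ reports.

*Suppose $G$ is 3-colorable.* Use a proper coloring and always report $\omega$. After the draw $(vv',i)$, name the token formed by $i$ and an endpoint not colored $i$. This token appears at no post of the run.

The first exit is costly only if at most one of $b$ and the copies deviates. The second is costly only if none does. So each exit contributes at most $1/L$ for each $\omega$ and each report. An active check also contributes at most $1/L$ on a run in which neither $b$ nor a visited copy deviates. These terms total at most $(8n+2)m^2/L\le1$.

If $b$ deviates, there is at most one active check, and it costs at most $m\cdot(1/m)=1$.

If a copy deviates, there is again at most one active check. A run that visits the copy and is charged by the check requires their tokens to differ. Only one $\omega$ satisfies both label equations, and its weight is $L^{-2\omega}L^{4\omega}L^{-2\omega}=1$.

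Hence $\mathrm{OPT}\le2$.

*Suppose $G$ is not 3-colorable.* For each copy $u$, let $z_u$ deviate $u$ and activate the check with the same token and label. Add the two scenarios that deviate $\{b,g_1\}$ and $\{g_2,g_3\}$, leaving out omitted gates. These are $m(18n^2-9n)+2\le18n^2m$ scenarios.

For each $\omega$, with probability at least $1/(6n)$ chance draws a monochromatic edge together with its color. Every token then appears on the run.

If all reports on such a run equal $\omega$, it costs at least $1$ under some $z_u$. A report below $\omega$ costs at least $L/m$ through the first exit, in the first added scenario. A report above $\omega$ costs at least $L$ through the second exit, in the second added scenario.

The costs of our scenarios therefore sum to at least $m^2/(6n)$. Hence $\mathrm{OPT}\ge m/(108n^3)\ge n/108$. Again $N$ is polynomial in $n$. $\square$

For families 1, 2, 5 and 6, every uncertainty set in these constructions is a line segment.

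## 5. Observable Deviations

The preceding reductions use likelihood ratios that are huge but finite. We now show that, for bounded budgets, such ratios are necessary for large gaps.

Call a transition *revealing* if it has nominal probability zero and positive probability under some option. Let $B\ge1$ be an upper bound on $p(s'|s,a)/p^0(s'|s,a)$, over all options and all transitions with $p^0(s'|s,a)>0$. Revealing transitions and deviated costs are unrestricted.

We may take $B=1$ when deviations only move probability to nominally impossible outcomes. This includes deviations announced by a signal upon visiting the state, since the signal can be recorded in an intermediate state. Mannor et al. (2012) make such an observability assumption in their adaptive model. Here Nature remains non-adaptive.

**Theorem 2.** *Suppose all admissible sets have size at most $D$. A linear program of size $N^{O(D)}$ yields a strategy with worst-case cost at most $(1+B)^D\,\mathrm{OPT}$. For observable deviations the ratio is $2^D$.*

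The idea is to charge a scenario only for trajectories that expose all of its deviations.

*Proof.* Let $y$ be a scenario with deviating set $Y$. Let $H(\pi,y)$ be the part of the sum (2) over histories in which every state of $Y$ is either the source of a revealing transition or the last state. Clearly $H(\pi,y)\le X(\pi,y)$.

Now take a scenario $z$ with deviating set $Z$, and a history $h$. Let $Y$ consist of the states of $Z$ that are sources of revealing transitions in $h$ or are last in $h$. Let $z|_Y$ keep only the deviations in $Y$. Then

$$P^z(h)\le B^{|Z\setminus Y|}P^{z|_Y}(h),$$

and the two scenarios give the same cost at $s_h$. Summing over histories,

$$X(\pi,z)\le\sum_{Y\subseteq Z}B^{|Z\setminus Y|}H(\pi,z|_Y)\le(1+B)^D\max_yH(\pi,y).$$

It thus suffices to minimize $\max_yH(\pi,y)$, whose minimum is at most OPT.

Let $w(h)$ be the product of the nominal probabilities of the non-revealing transitions of $h$. For a list $\sigma$ of at most $D$ revealing transitions, let $x(\sigma,s,a)$ be the sum of $\pi(h,a)w(h)$ over histories that end at $s$ and have revealing list $\sigma$. These numbers satisfy

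$$\sum_ax(\sigma,s',a)=e(\sigma,s')+\sum_{s,a}x(\sigma,s,a)\,p^0(s'|s,a).\tag{5}$$

Here $e(\emptyset,s_1)=1$, and $e(\sigma,s')=x(\sigma^-,s,a)$ if $\sigma$ is $\sigma^-$ followed by $(s,a,s')$. In all other cases $e=0$.

Conversely, by induction on stages, every nonnegative solution of (5) is realized by the strategy that plays $a$ with probability proportional to $x(\sigma,s,a)$.

In a history counted by $H(\pi,y)$, all non-revealing transitions leave states outside $Y$, so their probabilities are nominal. Therefore

$$H(\pi,y)=\sum x(\sigma,s,a)\,c^y(s,a)\prod_{\tau\in\sigma}p^y(\tau),$$

where the sum is over those $(\sigma,s,a)$ for which $Y$ is covered by $s$ and the sources of $\sigma$. This expression is linear in $x$. There are $N^{O(D)}$ variables and scenarios. $\square$

The ratio does not depend on the horizon or on the number of states. Its exponential growth in $D$ cannot be removed.

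**Theorem 3.** *For every fixed budget $D\ge2$, it is NP-hard to approximate $\mathrm{OPT}$ within any factor below $(73/72)^{\lfloor D/2\rfloor}$. This holds with $B=1$, with line segments as uncertainty sets, and with all option probabilities in $\{0,\frac12,1\}$.*

*Proof.* Given $k$ sets of size four, it is NP-hard to distinguish whether some two-coloring of their elements leaves no set monochromatic, or every two-coloring leaves at least $k/9$ monochromatic (Håstad, 2001).

For each of the $8k$ triples $\tau=(S,v,i)$, with $v\in S$ and $i\in\{0,1\}$, create single-action states $u_\tau$ and $w_\tau$. A *block* runs as follows.

1. For each element $v$, the decision maker chooses a color $i$ and passes $u_{S,v,i}$ for all $S\ni v$.
2. The process stops with probability $1/2$.
3. For each pair $(S,i)$, the decision maker chooses $v\in S$ and passes $w_{S,v,i}$. The process then stops.

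A deviation at $u_\tau$ jumps to $w_\tau$. A deviation at $w_\tau$ jumps to the exit of the block, which is otherwise unreachable. Jumps use private dummy states, so $B=1$.

*Suppose a coloring with no monochromatic set exists.* Use it or its complement according to a fair coin, and toss the coin afresh after a jump. In step 3, choose an element whose current color is $i$.

With no deviation, the exit probability is $0$. With one, it is at most $1/4$. With two, there are four cases.

- Two $u$-states give $0$.
- Two $w$-states give at most $1/2$.
- The pair $u_\tau,w_\tau$ gives $1/2$, since a run that avoids $u_\tau$ also avoids $w_\tau$.
- A pair $u_\tau,w_{\tau'}$ with $\tau\ne\tau'$ gives at most $1/4$ from runs that visit $u_\tau$, and at most $1/4$ from the others.

Thus $j$ deviations give exit probability at most $2^{j-3}$, for every $j\ge0$.

*Suppose every coloring leaves at least $k/9$ sets monochromatic.* Let Nature deviate $u_\tau$ and $w_\tau$ for a uniformly random $\tau$. The exit is reached exactly when the nominal run would visit one of these two states.

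Every nominal run visits $4k$ of the states $u_\tau$. If it survives step 2, then each monochromatic set makes it visit some $w_\tau$ whose $u_\tau$ it avoided. So the exit probability is at least

$$\frac{4k+k/18}{8k}=\frac{73}{144}.$$

Place $\ell=\lfloor D/2\rfloor$ blocks in series and charge $1$ at the last exit. If $D$ is odd, add an initial gate. In the first case, fresh coins in each block give $\mathrm{OPT}\le2^{2\ell-3\ell}=2^{-\ell}$. In the second, independent choices of $\tau$ give $\mathrm{OPT}\ge(73/144)^\ell$. $\square$

## 6. Conclusion

We classified the closed classes of non-adaptive couplings. Apart from uncoupled uncertainty and a bounded number of exceptional states, tractability requires that lightning strike only once. Observability changes the picture: for every fixed budget it permits a constant approximation ratio, and the best such ratio is $2^{\Theta(D)}$ unless P = NP.

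We have not determined the base of this exponential, nor whether families 3–6 are hard for a *constant* additive error. Our algorithms also assume explicitly listed options, and it would be useful to extend them to sets given by optimization oracles.

## Appendix A. Additive Hardness

For families 1 and 2, a single block from Theorem 3 has additive gap $1/144$, because its lower bound uses only the disjoint pairs $\{u_\tau,w_\tau\}$.

For the other families we reweight the networks of Section 4. In both constructions below, $\varphi(s_1)$ is polynomially bounded, so an inverse-polynomial gap survives the conversion to an MDP.

**Family 3.** Use the star network of Lemma 4. Put

$$r_x=\frac{x}{2m^2},\qquad\eta=\frac1n,\qquad\gamma=\frac{\eta}{16nm^2},\qquad\mu=\frac{m}{3n},\qquad\theta=\mu+2\eta.$$

The arc from $b$ to $\omega$ now has nominal weight $1$ and deviated weight $r_\omega$. A deviated copy has continuing weight $1+\eta$. A check charges $1$. The first and second exits have weights $2\gamma(1-r_x)$ and $\gamma(r_x^2+2r_x)$.

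Let $X_b$ and $X_g$ be the costs when $b$, respectively $g_2$, deviates and a uniformly random check is active. Every run is charged by exactly one of the $3nm$ checks, so the check costs do not depend on the strategy. A report $x$ contributes

$$\gamma\big[(r_x-r_\omega)^2+2+2r_\omega-r_\omega^2\big]\tag{6}$$

to $X_b+X_g$. This is a quadratic scoring rule (Brier, 1950).

Under truthful reporting, $X_b$ and $X_g$ are explicit constants, each at most $\mu+\eta$. Raise both to exactly $\theta$, by adding a cost to the deviated option of $b$ and an arc from $b$ to $g_2$.

*If $G$ is 3-colorable,* permute the colors at random, report truthfully, and choose uniformly among the eligible endpoints. By 4-regularity, each token is named with probability $1/(3n)$. On each set $\{\omega:h_t(\omega)=y\}$, both $\omega_1$ and $\omega_2$ range over all residues, so the sum of $r_\omega$ is the same on all these sets.

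Consequently every check gives cost $\theta$ when combined with $b$ or with $g_2$. Combined with a copy, it gives at most $\mu+\eta$, as in Lemma 4, plus at most $\eta$ from exits. The remaining scenarios are dominated by these. Thus $\mathrm{OPT}\le\theta$.

*If $G$ is not 3-colorable,* fix a strategy and let $\ell=\sum_\omega\Pr(\text{some report is false}\mid\omega)$. If $\ell\ge1$, then (6) gives $X_b+X_g\ge2\theta+\gamma/(4m^4)$.

Suppose $\ell<1$. Every token occurs at equally many posts, so for a uniformly random copy $u$, the check in $z_u$ is uniform. The average cost of the scenarios $z_u$ is then at least

$$\mu+\eta\,\frac{m^2/(6n)-1}{18n^2m}\ge\theta+\eta$$

for large $n$. In both cases the worst-case cost is at least $\theta+\gamma/(8m^4)$.

**Families 4, 5 and 6.** Given a graph on vertices $1,\dots,J$ with $J\ge2$ and edge set $E$, it is NP-complete to decide whether some cut has more than $k\le|E|$ edges (Garey et al., 1976).

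Number the triples $(uv,g,g')$, with $uv\in E$ and $g,g'\in\{\pm1\}$, from $1$ to $n=4|E|$. For the triple numbered $x$, put $\chi_u(x)=g$, $\chi_v(x)=g'$, and $\chi_j(x)=0$ for all other vertices $j$. Put $\chi_0(x)=-gg'$. Let

$$\rho=1+\frac1{Jn},\qquad q_0=\frac1{J+1},\qquad q_j=\frac1{j(j+1)},\qquad\Delta=\frac{(\ln\rho)^2}{3J(J+1)}.$$

Choose a rational, inverse-polynomial $\gamma\le q_0/(2n)$ such that

$$(1+\Delta)(1-\gamma)^{J+1}\ge(1+\gamma)^{J+2}.$$

Use the network of Lemma 3, with the same convention for nominal options and the following weights.

- The arc from $b$ to $\omega$ has nominal weight $\rho^{-J\omega}$ and deviated weight $\gamma^{-4}\rho^\omega$.
- The state $a_j$ has options $\xi_j=\pm1$. Report $x$ has cost $\gamma^4q_j\rho^{-jx}$ and outgoing weight $\rho^x(1+\gamma\xi_j\chi_j(x))$. For $j=J$, this weight has the further factor $1+\gamma\chi_0(x)$.
- The deviated cost at $f$ is $q_0$.

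Let $z$ have $b$ nominal, $f$ deviated, and signs $\xi$. Let $z'$ deviate $I\setminus\{f\}$. We claim that truthful reporting minimizes $X(\pi,z)+X(\pi,z')$.

Fix $\omega$ and put $d_j=x_j-\omega$. Ignoring the perturbation factors, the cost at $f$ under $z$ and the costs at the $a_j$ under $z'$ sum to $\sum_{j=0}^Jq_j\rho^{R_j}$, where

$$R_0=\sum_id_i,\qquad R_j=\sum_{i<j}d_i-jd_j.$$

We have $\sum_{j=0}^Jq_j=1$. We also have $\sum_{j=0}^Jq_jR_j=0$, because $q_0+\sum_{j>i}q_j=iq_i$.

The first false report makes some integer $R_j$ nonzero. For every nonzero integer $R$,

$$\rho^R-1-R\ln\rho\ge(\ln\rho)^2/3.$$

So a run with a false report contributes at least $(1+\Delta)(1-\gamma)^{J+1}$. A truthful run contributes at most $(1+\gamma)^{J+2}$, including its costs at the $a_j$ under $z$. This proves the claim.

Now evaluate truthful reporting, summing over $g$ and $g'$. When $b$ deviates, the cost is at most $\theta=n(1-q_0)$, with equality under $z'$. When $b$ is nominal, the costs at the $a_j$ total at most $2n\gamma^4\le q_0\gamma^3$. The cost at $f$, if nonzero, is

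$$4q_0\sum_{uv\in E}(1-\gamma^3\xi_u\xi_v)=nq_0+q_0\gamma^3\big(8\,\mathrm{cut}(\xi)-n\big).$$

Add the nonnegative cost $\theta-nq_0-q_0\gamma^3(8k-n)$ to the nominal option of $b$. If all cuts have size at most $k$, then $\mathrm{OPT}\le\theta+q_0\gamma^3$. Otherwise the claim gives $\mathrm{OPT}\ge\theta+4q_0\gamma^3$. This completes the proof of Theorem 1. $\square$

## Appendix B. Revisited States

**Proposition 1.** *If states may be revisited and a deviation persists across visits, budget one has no fully polynomial approximation scheme unless P = NP.*

*Proof.* Given a graph on $n$ vertices, let $G$ be its Cartesian product with a triangle. If the graph is 3-colorable, so is $G$. Otherwise $G$ has no independent set of size $n$, so every vertex cover contains at least $2n+1$ of its $3n$ vertices.

In each round, chance draws an edge of $G$ and the decision maker visits one of its endpoints. A deviated vertex charges $1$ and stops the process. Use polynomially many rounds, so that the nominal process draws every edge with probability at least $1-1/(6n)$.

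In the first case, avoiding a random color class gives $\mathrm{OPT}\le2/3$. In the second, deviating a uniformly random vertex gives $\mathrm{OPT}\ge2/3+1/(6n)$. $\square$

## References

Aneja, Y. P., Chandrasekaran, R., and Nair, K. P. K. Maximizing residual flow under an arc destruction. *Networks*, 38, 2001.

Brier, G. W. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78, 1950.

Carter, J. L. and Wegman, M. N. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 1979.

Dailey, D. P. Uniqueness of colorability and colorability of planar 4-regular graphs are NP-complete. *Discrete Mathematics*, 30, 1980.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

Garg, N. and Könemann, J. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37, 2007.

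Goyal, V. and Grand-Clément, J. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 48, 2023.

Grand-Clément, J., Si, N., and Wang, S. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.

Håstad, J. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

Li, M., Kuhn, D., and Sutter, T. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

Mannor, S., Mebel, O., and Xu, H. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*, 2012.

Mannor, S., Mebel, O., and Xu, H. Robust MDPs with k-rectangular uncertainty. *Mathematics of Operations Research*, 41, 2016.

Matuschke, J. Stronger hardness for maximum robust flow and randomized network interdiction. arXiv:2511.06505, 2025.

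Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53, 2005.

Suilen, M. and Pérez, G. A. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Mathematics of Operations Research*, 38, 2013.

Wu, F., Demeulemeester, E., and Matuschke, J. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879, 2024.

Zuckerman, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
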